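# The Critical Step-Size Ratio of LMS Algorithms with Several Variable Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Many variable step-size LMS (VSLMS) algorithms give each tap, or each group of taps, its own data-dependent step-size, and clip all of the step-sizes to an interval $[a,b]$. We determine how wide this interval may be. For stationary Gaussian data there is a critical value of $b/a$, which we find in closed form for every filter length, input covariance, and grouping. Below this ratio, if $b$ is small, every step-size rule keeps the weights mean-square bounded. Above it, for all small $b$, a rule that reads one bit of the current sample per step-size makes the weights diverge exponentially with probability one. Below the ratio we also find the exact worst-case mean-square error in the limit of small steps. These results do not need the independence assumption. For independent data, we locate the boundary of the stability region nonasymptotically, to within $O(b^2)$.

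The critical ratio is infinite for a single common step-size, but it is at most $15.64$ as soon as there are two. With one step-size per tap it tends to one as the filter grows, and it is NP-hard to compute. The analysis rests on a sharp inequality for absolute moments of Gaussian products.

**Index Terms**—Adaptive filtering, dependent data, individual step-sizes, stability analysis, variable step-size.

## I. INTRODUCTION

Variable step-size LMS (VSLMS) algorithms adjust their gain from the data in order to combine fast convergence with low misadjustment. Since Harris, Chabries, and Bishop [3], many of them have adjusted several gains separately (see also [4]). The update is then

$$w(k+1)=w(k)+e_kD_kx(k),\qquad D_k=\sum_{i=1}^g\alpha_{k,i}P_i, \tag{1}$$

where $x(k)$ is the data vector, $e_k$ is the error, and $P_i$ is the coordinate projection onto the $i$th of $g$ groups of taps. The usual safeguard is to enforce $a\le\alpha_{k,i}\le b$, with $b$ small enough for fixed step-size LMS to be stable [2].

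Gelfand, Wei, and Krogmeier [1] asked whether this safeguard works, and in particular whether the gap between $a$ and $b$ matters. They treated a common step-size ($g=1$) and independent Gaussian data. They distinguished *prior* rules, which use past data only, from *posterior* rules, which also use the current sample, and showed that posterior rules have a strictly smaller stability region. Their region is exact for one tap and is bracketed for several taps. They closed by proposing that posterior rules be graded by how strongly they depend on the current sample.

For a common step-size the damage is limited, because any ratio $b/a$ is safe once $b$ is small. In this paper, we show that this case is degenerate. For every $g\ge2$, stability at small step-sizes is decided by whether $b/a$ is below or above

$$\Gamma_c=1+\frac{\pi}{\sqrt{M-1}-\arctan\sqrt{M-1}}, \tag{2}$$

where $M\ge g$ is a constant determined by the input covariance and the grouping. For white input, $M=g$. For a 32-tap filter with one step-size per tap and first-order autoregressive input with pole $0.9$, $\Gamma_c=1.138$. Thus a spread of 14% permits divergence, and scaling the step-sizes down does not remove it.

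We also obtain the exact worst-case mean-square error (MSE) below the threshold, and we identify which dependence on the current sample is harmful. One sign bit per step-size does as much damage as knowledge of the entire data record. For independent data, the magnitudes of the error and of a tap's own input produce no critical ratio at all. On a tapped delay line with generic input, even prior rules have a critical ratio, and it is no larger than (2) for a filter one tap shorter.

### A. Some Comments on Earlier Work and on the Method

Performance analyses of VSLMS commonly treat the step-size as independent of the current regressor (see, e.g., [5]), which removes the effect studied here. Dallinger and Rupp [6] showed that time-varying diagonal step-sizes can lose $\ell_2$ robustness under worst-case input sequences. In our setting the data are stationary and Gaussian, and only the rule is unfavorable. Stability of fixed step-size LMS with dependent unbounded data was established in [7].

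It is known in stochastic optimization that correlation between a step-size and the current gradient creates bias. Reddi, Kale, and Kumar [8] built problems on which Adam fails to converge, and Zhou *et al.* [9] proposed delaying the step-size as a remedy. Luo *et al.* [10] proposed clipping the step-sizes; the corrected guarantee of Savarese [11] assumes a bounded domain and clipping levels whose ratio tends to one. Unequal gains for upward and downward updates, which turn out to be our extremal rule, occur physically in analog hardware. They were studied by simulation in [12], and they were shown in [13] to cause an error floor for bounded weights. To our knowledge, no earlier work gives a sharp threshold for (1) or the worst-case MSE.

We take from [1] the idea of defining stability over a whole class of rules, but we do not bound the weight variances componentwise. Instead, we use the squared Euclidean norm of the weight error to prove stability and a linear functional to prove instability. The two tests meet exactly, for every covariance matrix, because of a Gaussian inequality (Proposition 1). Dependent data are handled by block averaging, a standard tool [14], together with a decoupling inequality from [15].

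## II. THE SET-UP

Consider (1) with $d$ taps divided into $g\ge2$ nonempty groups. Let $v(k)=w(k)-w^*$, so that $e_k=n_k-x(k)^Tv(k)$, and let $\xi_k=(x(k),n_k)$. We assume the following throughout.

A1) $\{\xi_k\}$ is a zero-mean stationary Gaussian sequence with a bounded spectral density matrix.

A2) $R=E\{x(k)x(k)^T\}$ is positive definite, $\sigma^2=E\{n_k^2\}>0$, and $E\{n_kx(k)\}=0$. The initial weight is deterministic.

These assumptions allow tapped delay lines, colored noise, and undermodeling, with $w^*$ the Wiener solution. In Section III only, we add

A3) The vectors $\xi_k$ are independent.

A rule is *prior* if $D_k$ is a function of $(x(j),e_j)$ for $j<k$, and *posterior* if $j=k$ is allowed as well. All step-sizes lie in $[a,b]$ with $a>0$. We write

$$\Gamma=b/a,\qquad m=(a+b)/2,\qquad \delta=(b-a)/2.$$

Following [1], the posterior mean-square (MS) stability region $S$ is the set of pairs $(a,b)$ for which $\sup_kE|v(k)|^2<\infty$ under every posterior rule. Its lower envelope is $a(b)=\inf\{a:(a,b)\in S\}$.

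Let $\|v\|_R=(v^TRv)^{1/2}$, and define

$$M=\max_{v\ne0}\frac{\big(\sum_{i=1}^g\|P_iv\|_R\big)^2}{\|v\|_R^2}. \tag{3}$$

If we choose one vector of unit $R$-norm in each group and add them with random signs, the denominator has mean $g$. Hence $M\ge g\ge2$. Three special cases follow directly from (3).

- If different groups are uncorrelated, then $M=g$.
- If $g=2$, then $M=2/(1-\rho)$, where $\rho$ is the largest canonical correlation between the groups.
- If $g=d$, then $M=\max_{s\in\{\pm1\}^d}s^TR_0^{-1}s$, where $R_0$ is $R$ normalized to unit diagonal.

For $u\ge1$, let

$$K(u)=\frac2\pi\left(\sqrt{u-1}+\arcsin\frac1{\sqrt u}\right),\qquad K'(u)=\frac{\sqrt{u-1}}{\pi u}. \tag{4}$$

This function increases from $K(1)=1$ to infinity, and it is concave on $[2,\infty)$. We abbreviate $K(M)$ to $K$. Then (2) reads $\Gamma_c=(K+1)/(K-1)$, and $\Gamma<\Gamma_c$ is equivalent to $\delta K<m$.

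Finally, let $\ell$ be a maximizer in (3) with $\|\ell\|_R=1$. Put $Z_{k,i}=x(k)^TP_i\ell$ and $Z_k=\sum_iZ_{k,i}$. For a sign $s=\pm1$, consider the posterior rule

$$\alpha_{k,i}=\begin{cases}b,&\text{if } s\,e_kZ_{k,i}>0\\ a,&\text{otherwise.}\end{cases} \tag{5}$$

When $g=d$, this rule gives each tap a preferred direction, in which it moves with gain $b$, and uses gain $a$ in the opposite direction. Under (5),

$$s\,\ell^T\big(w(k+1)-w(k)\big)=s\,m\,e_kZ_k+\delta\sum_i|e_kZ_{k,i}|. \tag{6}$$

We drop the time index when we refer to a generic sample.

## III. STABILITY REGION FOR INDEPENDENT DATA

Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $R$, and let $\Lambda=\operatorname{tr}R+2\lambda_{\max}$. Under A1)–A3), we have the following results.

**Theorem 1:** The posterior MS stability region satisfies

$$\left\{(a,b):\ \frac b{\Gamma_c}+\frac{\Lambda b^2}{K+1}<a\le b\right\}\subset S\subset\left\{(a,b):\ \frac b{\Gamma_c}<a\le b\right\}. \tag{7}$$

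If $b/a\ge\Gamma_c$, then the rule (5) with $s=1$ has MS unbounded weights for every value of $b$ and every initial condition.

**Theorem 2:** Suppose either that the rule is prior, or that $g=d$ and each $\alpha_{k,i}$ depends on the current sample only through $|e_k|$ and $|x_i(k)|$. Then the weights are MS bounded whenever $\lambda_{\max}\Lambda b^2<2\lambda_{\min}a$.

*Remark 1:* By Theorem 1, $a(b)=b/\Gamma_c+O(b^2)$, so the region is a wedge near the origin. The rules in Theorem 2 tolerate any ratio when $b$ is small. They include clipped rules driven by the error power or by a running average of the squared gradient component.

*Remark 2:* For $g=1$ we would have $M=K=1$ and $\Gamma_c=\infty$. The proof of Theorem 1 then gives $a(b)=O(b^2)$, if Proposition 1 below is replaced by the Cauchy–Schwarz inequality. This is the case studied in [1].

Next, we give the proofs. They use two propositions, which we establish afterwards.

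**Proposition 1:** For deterministic $v\ne0$, let $e=n-x^Tv$ and $V=\|v\|_R^2$. Then

$$\sum_iE|e\,x^TP_iv|\le V\,K\!\left(M+\frac{M\sigma^2}V\right). \tag{8}$$

**Proposition 2:** Let $e$ be any zero-mean variable that is jointly Gaussian with $x$. Let $r$ be its standard deviation and $\gamma=E\{eZ\}$, so that $|\gamma|\le r$. For $s=\pm1$ and $0\le\phi\le\pi/2$,

$$s\,m\gamma+\delta\sum_iE|eZ_i|\ \ge\ \frac{2\delta}\pi\sqrt M\,r\cos\phi-\left(m-\frac{2\delta\phi}\pi\right)|\gamma|. \tag{9}$$

In particular,

$$s\,m\gamma+\delta\sum_iE|eZ_i|\ \ge\ (\delta K-m)\,r+a\,(r-|\gamma|). \tag{10}$$

When $e=n-x^Tv$, we have $r^2=V+\sigma^2$ and $|\gamma|\le\sqrt V$.

*Proof of Theorem 1:* Since $|\alpha_{k,i}-m|\le\delta$, every rule satisfies the pathwise bound

$$|v(k+1)|^2\le|v(k)|^2+2\Big(m\,e_kx(k)^Tv(k)+\delta\sum_i|e_kx(k)^TP_iv(k)|\Big)+b^2e_k^2|x(k)|^2. \tag{11}$$

For deterministic $v$ we have $E\{e\,x^Tv\}=-V$. Bound the concave function $K(\cdot)$ in (8) by its tangent at a point $u\ge M$. This gives

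$$E\Big\{m\,e\,x^Tv+\delta\sum_i|e\,x^TP_iv|\Big\}\le-\big[m-\delta K(u)+\delta(u-M)K'(u)\big]V+\delta M\sigma^2K'(u), \tag{12}$$

which also holds at $v=0$. By Gaussian moment factoring,

$$E\{e^2|x|^2\}=(V+\sigma^2)\operatorname{tr}R+2|Rv|^2\le\Lambda V+\sigma^2\operatorname{tr}R. \tag{13}$$

Under A3), $v(k)$ is independent of $\xi_k$. Taking $u=M$ and writing $V_k=\|v(k)\|_R^2$, we obtain

$$E|v(k+1)|^2\le E|v(k)|^2-\big[2(m-\delta K)-\Lambda b^2\big]E\{V_k\}+\text{const}.$$

We have $2(m-\delta K)=(K+1)(a-b/\Gamma_c)$, so the bracket is positive on the left-hand set in (7). Since $V_k\ge\lambda_{\min}|v(k)|^2$, the first inclusion follows.

Now let $\delta K\ge m$, and use (5) with $s=1$. By (6), (10), and Jensen's inequality,

$$E\{\ell^Tv(k+1)\}-E\{\ell^Tv(k)\}\ge a\,E\left\{\sqrt{V_k+\sigma^2}-\sqrt{V_k}\right\}\ge\frac{a\sigma^2}{2\sqrt{\sigma^2+E\{V_k\}}}.$$

If $E\{V_k\}$ were bounded, then $E\{\ell^Tv(k)\}$ would tend to infinity, which is a contradiction. □

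*Proof of Theorem 2:* Condition on the past, and write $v=v(k)$. Then $E\{ex_i\}=-(Rv)_i$ for each tap $i$. We claim that

$$E\{(D_k)_{ii}\,ex_i\}=-\bar\alpha_i(Rv)_i\quad\text{for some }\bar\alpha_i\in[a,b].$$

This is clear for a prior rule. In the second case, let $\rho$ be the correlation coefficient of $e$ and $x_i$, so that $|\rho|<1$ because $\sigma>0$. The bivariate normal density gives

$$E\{ex_i\mid|e|,|x_i|\}=|ex_i|\tanh(c\rho|ex_i|)$$

for some $c>0$. This has the constant sign of $\rho$, which proves the claim. Expanding $\|v(k+1)\|_R^2$ and using (13), we get

$$E\{V_{k+1}\mid\text{past}\}\le V_k-2a|Rv|^2+\lambda_{\max}b^2(\Lambda V_k+\sigma^2\operatorname{tr}R).$$

Since $|Rv|^2\ge\lambda_{\min}V_k$, the theorem follows. □

It remains to prove the two propositions. For jointly Gaussian standard variables $X,X'$ with correlation $\rho$, it is classical [16] that

$$E|XX'|=h(\rho):=\frac2\pi\left(\sqrt{1-\rho^2}+\rho\arcsin\rho\right).$$

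The function $h$ is even and convex, with $h'(\rho)=(2/\pi)\arcsin\rho$. Also, $K(u)=\sqrt u\,h(1/\sqrt u)$.

*Proof of Proposition 1:* By scaling $v$ and $n$ together, we may assume $V=1$. Discard the groups with $P_iv=0$, and put

$$p_i=\|P_iv\|_R,\qquad X_i=x^TP_iv/p_i,\qquad X=\sum_ip_iX_i=x^Tv,\qquad\rho_i=E\{X_iX\}.$$

With $L=\sum_ip_i$, we have $\sum_ip_i\rho_i=1$ and $1\le L\le\sqrt M$. We first prove the noise-free inequality

$$\sum_ip_ih(\rho_i)\le K(M). \tag{14}$$

Applying (3) to $\sum_i(c_i/p_i)P_iv$ shows that $(\sum_ic_i)^2\le M\,E\{(\sum_ic_iX_i)^2\}$ for all real $c_i$. By the Riesz representation theorem, the span of the $X_i$ therefore contains a variable $Y$ with

$$E\{YX_i\}=1\ \text{ for all }i,\qquad M':=E\{Y^2\}\le M.$$

Define $\phi\in(0,\pi/2]$ by $\sin\phi=1/\sqrt{M'}$. In the Hilbert space $L^2$, each $X_i$ makes the angle $\pi/2-\phi$ with $Y$. Since $E\{YX\}=L$, the angle $\psi$ between $X$ and $Y$ satisfies $\cos\psi=L\sin\phi$. As $L\ge1$, we have $0\le\psi\le\pi/2-\phi$. The triangle inequality for angles now gives

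$$\sin(\phi-\psi)\le\rho_i\le\sin(\phi+\psi)\quad\text{for all }i.$$

If $\psi=0$, then $L=\sqrt{M'}$ and every $\rho_i$ equals $1/\sqrt{M'}$, so the sum in (14) equals $K(M')\le K(M)$.

Suppose $\psi>0$. Under the probability weights $p_i/L$, the mean of the $\rho_i$ is $1/L=\sin\phi/\cos\psi$. The distribution with masses $(1\pm\eta)/2$ at the endpoints $\sin(\phi\pm\psi)$ has this same mean when $\eta=\tan\phi\tan\psi$. Direct expansion gives $(\pi/2)\,h(\sin(\phi\pm\psi))=A\pm B$, where

$$A=\cos\phi\cos\psi+\phi\sin\phi\cos\psi+\psi\cos\phi\sin\psi,$$

$$B=-\sin\phi\sin\psi+\phi\cos\phi\sin\psi+\psi\sin\phi\cos\psi.$$

The convex function $h$ lies below its chord. Using $L=\cos\psi/\sin\phi$ and $L\eta=\sin\psi/\cos\phi$, we find

$$\frac\pi2\sum_ip_ih(\rho_i)\le LA+L\eta B=\cot\phi+\phi-(\cot\phi+\tan\phi)\sin\psi\,(\sin\psi-\psi\cos\psi).$$

Since $\sin\psi\ge\psi\cos\psi$, the right side is at most $\cot\phi+\phi=(\pi/2)K(M')$. This proves (14).

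To include the noise, let $\tau=(1+\sigma^2)^{-1/2}$. The left side of (8) equals $\tau^{-1}\sum_ip_ih(\tau\rho_i)$. Put $f(\rho)=h(\tau\rho)-\tau^2h(\rho)$. Then $f(0)\ge0$ and

$$f''(\rho)=\frac{2\tau^2}\pi\left[(1-\tau^2\rho^2)^{-1/2}-(1-\rho^2)^{-1/2}\right]\le0.$$

Hence $f$ is concave, and $f(\rho)/\rho$ is nonincreasing on $(0,1]$. By Jensen's inequality,

$$\sum_ip_if(\rho_i)\le Lf(1/L)\le\sqrt Mf(1/\sqrt M).$$

Adding $\tau^2$ times (14) gives $\sum_ip_ih(\tau\rho_i)\le\sqrt Mh(\tau/\sqrt M)=\tau K(M/\tau^2)$, which is (8). □

*Proof of Proposition 2:* The tangents to $h$ at $\pm\sin\phi$ give $h(\rho)\ge(2/\pi)(\cos\phi\pm\phi\rho)$. Choose the sign of $\gamma$, and apply this bound to each pair $(e,Z_i)$. The standard deviations of the $Z_i$ sum to $\sqrt M$, so

$$\sum_iE|eZ_i|\ge\frac2\pi\left(\sqrt M\,r\cos\phi+\phi|\gamma|\right).$$

This implies (9). For (10), take $\sin\phi=1/\sqrt M$ and use $m-2\delta\phi/\pi\ge m-\delta=a$. □

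### A. An Example

For white input, $M=g$, whatever the sizes of the groups. Two step-sizes already give $\Gamma_c=1+\pi/(1-\pi/4)\approx15.64$.

Next let $g=d$ and $R_{ij}=\rho^{|i-j|}$ with $0\le\rho<1$. Then $R^{-1}$ is tridiagonal, alternating signs maximize $s^TR^{-1}s$, and

$$M=\frac{d+(d-2)\rho}{1-\rho}.$$

Formula (2) gives the following critical ratios.

| | $d=2$ | $d=10$ | $d=32$ | $d=256$ |
|---|---|---|---|---|
| $\rho=0$ | 15.64 | 2.79 | 1.75 | 1.217 |
| $\rho=0.9$ | 2.04 | 1.271 | 1.138 | 1.046 |

The extremal rule makes the even taps rise faster than they fall and does the reverse for the odd taps. In general, $\Gamma_c=1+\pi/\sqrt M+O(1/M)$ for large $M$.

## IV. STABILITY REGION FOR DEPENDENT DATA

We now assume only A1) and A2). For $1<\Gamma<\Gamma_c$, let $M_\Gamma>M$ be the solution of $K(M_\Gamma)=(\Gamma+1)/(\Gamma-1)$. Thus $M_\Gamma$ is the value of $M$ at which $\Gamma$ would be critical. Define the long-run MSE by

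$$J=\limsup_{T\to\infty}\frac1T\sum_{k<T}E\{e_k^2\}.$$

**Theorem 3:** Fix the ratio $\Gamma=b/a$.

a) Let $\Gamma<\Gamma_c$ and $p\ge1$. There exist $b_0>0$ and $B<\infty$ such that $\sup_kE|v(k)|^{2p}\le B$ for all $b\le b_0$ and all random step-size sequences in $[a,b]$, including noncausal ones.

b) Let $\Gamma>\Gamma_c$. For all sufficiently small $b$, there is a posterior rule such that, from every initial condition,

$$\liminf_{k\to\infty}\frac1k\log|v(k)|>0 \tag{15}$$

with probability one.

c) Let $1<\Gamma<\Gamma_c$. With the supremum taken over all step-size sequences in $[a,b]$,

$$\lim_{b\to0}\ \sup J=\frac{\sigma^2}{1-M/M_\Gamma}. \tag{16}$$

The rule (5) with $s=1$ attains this limit.

**Theorem 4:** Let $x(k)=(u_k,\dots,u_{k-d+1})^T$ and $g=d\ge3$, and suppose that $E\{x(k)x(k-1)^T\}$ is nonsingular. Let $\Gamma_c^-$ be the ratio (2) for the filter with $d-1$ taps and the same input, and fix $\Gamma>\Gamma_c^-$. For all sufficiently small $b$, there is a *prior* rule under which the probability of (15) tends to one as $|v(0)|\to\infty$.

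*Remark 3:* Parts a) and b) give $a(b)/b\to1/\Gamma_c$ as $b\to0$. The threshold and the worst-case MSE therefore depend on the data only through the single-time moments $R$ and $\sigma^2$. The rule in b) is (5), with $s$ reset periodically to the sign of $\ell^Tw$. None of the rules we construct uses $w^*$.

*Remark 4:* The hypothesis of Theorem 4 says that the input has nonzero partial autocorrelation at lag $d$. This holds generically, and it holds for every nonwhite first-order moving average. It fails for autoregressions of order less than $d$, including white input, and the theorem makes no claim for those.

The proofs use one averaging lemma. Put $z(k)=(v(k),1)$. For a general $z=(v,\zeta)\in\mathbb R^{d+1}$, put $e_k(z)=\zeta n_k-x(k)^Tv$. Divide time into blocks of length $N$, and let

$$z_j=z(jN),\qquad H_j=\sum_{k\in\text{block }j}|\xi_k|^2.$$

Every step-size sequence satisfies $|z(k+1)-z(k)|\le b|\xi_k|^2|z(k)|$. Hence

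$$|z(k)-z_j|\le(e^{bH_j}-1)|z_j|,\qquad jN\le k\le(j+1)N. \tag{17}$$

The data are Gaussian with a spectral density, so they are mixing. In particular, the sequence of blocks is ergodic.

**Lemma 1:** Let $F_k(z)$ be obtained by applying a fixed function to the time-shifted data. Suppose that $F_k$ is positively homogeneous in $z$ of degree $\nu\in\{1,2\}$, and that

$$|F_k(z)-F_k(z')|\le C|\xi_k|^2\max(|z|,|z'|)^{\nu-1}|z-z'|.$$

Let $\bar F(z)=E\{F_k(z)\}$, and define

$$\omega_j=\sup_{|z|=1}\Big|\frac1N\sum_{k\in\text{block }j}F_k(z)-\bar F(z)\Big|,\qquad\Delta_j=\omega_j+\frac{CH_j}N\left(e^{3bH_j}-1\right).$$

Then every step-size sequence satisfies

$$\Big|\frac1N\sum_{k\in\text{block }j}F_k(z(k))-\bar F(z_j)\Big|\le\Delta_j|z_j|^\nu. \tag{18}$$

Moreover, $\omega_j\to0$ in $L^2$ as $N\to\infty$. For fixed $N$, $\Delta_j\to\omega_j$ pointwise and in $L^2$ as $b\to0$.

*Proof of Lemma 1:* Replace $z(k)$ by $z_j$ in the sum. By (17), this changes the average by at most $C(H_j/N)(e^{\nu bH_j}-1)|z_j|^\nu$, which gives (18).

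The variable $\omega_j$ exceeds the corresponding maximum over a finite $\eta$-net of the sphere by at most $C\eta(H_j/N+E|\xi_0|^2)$. The maximum over the net tends to zero in $L^2$ by the mean ergodic theorem, and $\eta$ is arbitrary. The last assertion follows by dominated convergence, since $H_j$ has a finite exponential moment. □

For a finite family of functions, we let $\omega_j$ and $\Delta_j$ denote the maxima over the family. The ratios $m/b$ and $\delta/b$ depend only on $\Gamma$, so the functions used below do not depend on $b$.

*Proof of Theorem 3a):* Apply the lemma with $\nu=2$ and

$$F_k(z)=\frac mb\,e_k(z)\,x(k)^Tv+\frac\delta b\sum_i|e_k(z)\,x(k)^TP_iv|.$$

Sum (11) over a block. The last terms in (11) contribute at most $b^2H_j^2e^{2bH_j}|z_j|^2$. Since $ye^{2y}\le e^{3y}-1$ for $y\ge0$, this is absorbed by enlarging $C$ in $\Delta_j$. Thus

$$|z_{j+1}|^2\le|z_j|^2+2bN\left[\bar F(z_j)+\Delta_j|z_j|^2\right]. \tag{19}$$

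By (12) with $u=M$, we have $\bar F(z_j)\le-c|z_j|^2+C'$, where $c,C'>0$ do not depend on $b$ or $N$. Combining this with (17) gives

$$|z_{j+1}|^2\le A_j|z_j|^2+2bNC',\qquad A_j=\min\left\{e^{2bH_j},\ 1+2bN(\Delta_j-c)\right\}.$$

The variable $A_j$ is positive for small $b$. It depends only on the data in block $j$, and not on the step-size sequence.

Fix $N$ such that $E\{\omega_j\}\le c/4$. For any $q\ge1$ and small $b$, the quotient $(A_j^q-1)/b$ is bounded above by the integrable variable $2qH_je^{\varepsilon H_j}$, with $\varepsilon>0$ small. By Fatou's lemma,

$$\limsup_{b\to0}\frac{E\{A_j^q\}-1}b\le2qN\big(E\{\omega_j\}-c\big)\le-\tfrac32qNc.$$

Hence $\|A_j\|_{L^q}\le1-cNb$ for all small $b$.

We now use [15, Theorem 1(i)]. It states that if jointly Gaussian centered vectors $\Xi_j$ have joint covariance at most $\kappa$ times its block-diagonal part, then for nonnegative measurable $f_j$,

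$$E\prod_jf_j(\Xi_j)\le\prod_j\|f_j(\Xi_j)\|_{L^\kappa}.$$

Let $\Xi_j$ be the data in block $j$, written in an orthonormal basis of the range of its covariance matrix. By A1), the joint covariance of any number of blocks is at most a fixed multiple of the identity. Each diagonal block is the same positive definite matrix. Therefore the hypothesis holds with some $\kappa\ge1$ that depends only on $N$ and the law of the data.

Taking $f_j=A_j^p$ and $q=p\kappa$, we find that any product of $t$ consecutive $A_j$ has $L^p$ norm at most $(1-cNb)^t$. Unrolling the recursion and using Minkowski's inequality gives

$$\big\||z_j|^2\big\|_{L^p}\le|z_0|^2+2C'/c\quad\text{for all }j.$$

For times inside a block, use this bound with $2p$ in place of $p$, together with (17) and the Cauchy–Schwarz inequality. □

*Proof of Theorem 3b):* In block $j$, use (5) with $s=s_j$, the sign of $\ell^Tw(jN)$, where the sign of zero is $+1$. Apply the lemma with $\nu=1$ to the two functions

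$$F_k^s(z)=\frac{sm}b\,e_k(z)Z_k+\frac\delta b\sum_i|e_k(z)Z_{k,i}|.$$

Since $\delta K>m$, (10) gives $\bar F^s(z_j)\ge c|z_j|$, with $c>0$ independent of $b$ and $N$. By (6) and (18),

$$|\ell^Tw((j+1)N)|\ge|\ell^Tw(jN)|+bN(c-\Delta_j)|z_j|. \tag{20}$$

The rest of the proof uses only (20) and the fact that each step-size equals $a$ or $b$.

Choose $\varepsilon>0$ with $\varepsilon E|\xi_0|^2\le c/2$, and put

$$U_j=|\ell^Tw(jN)|+\varepsilon|z_j|.$$

Then $\varepsilon|z_j|\le U_j\le C_1|z_j|$ for a constant $C_1$. By (17) and (20),

$$U_{j+1}-U_j\ge G_j|z_j|,\qquad G_j=bN(c-\Delta_j)-\varepsilon(e^{bH_j}-1).$$

Let $\chi(y)=y/C_1$ for $y\ge0$ and $\chi(y)=y/\varepsilon$ for $y<0$. Then $U_{j+1}/U_j\ge1+\chi(G_j)$.

As $b\to0$, we have $G_j/(bN)\to G_j^0:=c-\omega_j-\varepsilon H_j/N$. As $N\to\infty$, $G_j^0$ converges in $L^1$ to a constant that is at least $c/2$. Fix $N$ such that $E\{\chi(G_j^0)\}>0$.

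Call block $j$ *good* if $H_j\le b^{-1/2}$. On good blocks, $|G_j|\le\text{const}\cdot b(1+H_j)=O(\sqrt b)$. For small $b$ we may therefore define $W_j=\log(1+\chi(G_j))$ on these blocks.

On the other blocks we bound the possible contraction. The matrix taking $z(k)$ to $z(k+1)$ is a rank-one perturbation of the identity. Inverting it gives $|z(k+1)|\ge e^{-\beta_k}|z(k)|$, where

$$\beta_k=\max_D\ \log\left(1+\frac{b|\xi_k|^2}{|1-x(k)^TDx(k)|}\right)$$

and $D$ ranges over the $2^g$ possible step-size matrices. Each $x^TDx$ is a $\chi^2_d$ variable multiplied by an independent positive factor. Its logarithm thus has a density bounded by a constant depending only on $d$. It follows that $E\{\beta_k^2\}$ is bounded uniformly in $b\le1$. On blocks that are not good, define

$$W_j=-\log(C_1/\varepsilon)-\sum_{k\in\text{block }j}\beta_k.$$

In all cases $\log(U_{j+1}/U_j)\ge W_j$, and $\{W_j\}$ is a stationary ergodic sequence determined by the data alone. The probability that a block is not good is at most $\text{const}\cdot\exp(-c'b^{-1/2})$ for some $c'>0$. By the Cauchy–Schwarz inequality, such blocks contribute $o(b)$ to $E\{W_j\}$. Dominated convergence on the good blocks then gives

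$$\lim_{b\to0}\frac{E\{W_j\}}{bN}=E\{\chi(G_j^0)\}>0.$$

For small $b$, the ergodic theorem yields $\liminf_jj^{-1}\log U_j>0$ almost surely. Finally, $|z(k)|\ge e^{-bH_j}|z_{j+1}|$ within block $j$, and $H_j/j\to0$ almost surely. This proves (15). □

*Proof of Theorem 3c):* Put $u=M_\Gamma$ and $V_*=\sigma^2M/(u-M)$. Then $m=\delta K(u)$, and the right side of (16) is $\sigma^2+V_*$.

By part a), the fourth moments of $z(k)$ are bounded uniformly in $k$, in small $b$, and in the rule. The expectation of each error term $\Delta_j|z_j|^\nu$ is therefore at most a constant times $\|\Delta_0\|_{L^2}$. We write $o(1)$ for quantities that vanish, uniformly in the rule, as $b\to0$ and then $N\to\infty$. Let

$$\bar V_T=\frac1T\sum_{j<T}E\|v(jN)\|_R^2.$$

Lemma 1 with $F_k(z)=e_k(z)^2$ shows that $J=\sigma^2+\limsup_T\bar V_T+o(1)$.

For the upper bound, (12) at this value of $u$ shows that the function $\bar F$ in (19) satisfies

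$$\bar F(v,1)\le-\frac\delta b\,(u-M)K'(u)\,(V-V_*).$$

Take expectations in (19), sum over $j<T$, and divide by $T$. This gives $\limsup_T\bar V_T\le V_*+o(1)$ for every step-size sequence.

For the lower bound, use (5) with $s=1$, and take $\sin\phi=1/\sqrt u$ in (9). Then $m-2\delta\phi/\pi=(2\delta/\pi)\sqrt u\cos\phi$, and so

$$\bar F^{+1}(v,1)\ge\frac{2\delta\cos\phi}{\pi b}\,Q(\sqrt V),\qquad Q(y)=\sqrt{M(y^2+\sigma^2)}-\sqrt u\,y.$$

Since $u>M$, the function $Q$ is convex and strictly decreasing, and it vanishes at $\sqrt{V_*}$. Sum (6) over $T$ blocks, apply (18), and take expectations. Because $E\{\ell^Tv(k)\}$ is bounded, Jensen's inequality gives

$$\limsup_TQ\big(\bar V_T^{1/2}\big)\le\limsup_T\frac1T\sum_{j<T}E\{Q(\|v(jN)\|_R)\}\le o(1).$$

Hence $\liminf_T\bar V_T\ge V_*-o(1)$, which proves (16). □

*Proof of Theorem 4:* Let $\ell$ be the normalized maximizer of (3) among vectors whose first entry is zero, and let $K^-$ be the corresponding value of $K$. Then $\delta K^->m$, and each $Z_{k,i}=\ell_ix_i(k)$ is a function of $x(k-1)$. By hypothesis, $\hat x(k)=E\{x(k)\mid x(k-1)\}$ has a nonsingular covariance matrix.

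For a unit vector $\theta$ and a sign $s$, define the prior step-sizes

$$\alpha^{\theta,s}_{k,i}=\begin{cases}b,&\text{if } -s\,\hat x(k)^T\theta\,Z_{k,i}>0\\ a,&\text{otherwise,}\end{cases}$$

and put

$$F_k^{\theta,s}(z)=\frac sb\,e_k(z)\sum_i\alpha^{\theta,s}_{k,i}Z_{k,i}.$$

This function is linear in $z$, and it satisfies the hypothesis of Lemma 1 with $\nu=1$ and with $C$ independent of $\theta$. Condition on $x(k-1)$, and apply (10) for the shorter filter with $e=-\hat x^T\theta$. For some $c>0$ and all $\theta$ and $s$, we get

$$\bar F^{\theta,s}(\theta,0)\ge\frac{\delta K^--m}b\,\big(E\{(\hat x^T\theta)^2\}\big)^{1/2}\ge3c.$$

Choose a finite net of the unit sphere so fine that $\bar F^{\theta,s}(\theta',0)\ge2c$ whenever $\theta$ is the net point nearest to the unit vector $\theta'$.

Use gain $a$ at time zero, and start the blocks at time one. In each block use $\alpha^{\theta,s}$, where $s$ is the sign of $\ell^Tw$ and $\theta$ is the net point nearest to $w/|w|$ (any net point if $w=0$), both evaluated at the start of the block. Since $z=(w,0)+(-w^*,1)$, linearity gives $\bar F^{\theta,s}(z_j)\ge c|z_j|$ whenever $|z_j|$ exceeds a constant $B_0$. Thus (20) holds on every such block.

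As in the proof of Theorem 3b), we obtain $\log(U_{j+1}/U_j)\ge W_j$ on these blocks, where $\{W_j\}$ is stationary and ergodic with positive mean and does not depend on $v(0)$. The partial sums of the $W_j$ are almost surely bounded below, and $|z(1)|\ge e^{-\beta_0}|z(0)|$. Hence the probability that $|z_j|>B_0$ for all $j$ tends to one as $|v(0)|\to\infty$. On that event, (15) holds almost surely. □

### A. An Example

Consider a 32-tap delay line with one step-size per tap, driven by a first-order autoregression with pole $0.9$. The successive data vectors are strongly dependent, but Theorem 3 applies with the value $M=590$ from Section III-A, so that $\Gamma_c\approx1.138$.

If the step-sizes may differ by only 10%, then $M_\Gamma\approx1087$, and (16) gives a worst-case MSE of about $2.19\,\sigma^2$. This is a misadjustment of 119% that persists as $b\to0$, whereas the misadjustment of fixed step-size LMS vanishes in that limit. If they may differ by 14%, almost sure divergence is possible.

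## V. FURTHER DISCUSSION AND CONCLUSIONS

Clipping is often regarded as a guarantee that any step-size rule will behave like a stable LMS filter. With two or more step-sizes and small gains, clipping guarantees stability below the ratio (2) and fails to do so above it. The cause is a systematic drift, not a rare burst of large data. The rule (5) rectifies the gradient noise. That noise grows in proportion to the weight error, so above $\Gamma_c$ the rectified part exceeds the restoring force at every scale.

The results also bear on the proposal in [1] to grade rules by their dependence on the current sample. The kind of dependence matters more than the amount. One sign bit per step-size attains both the threshold and the worst-case MSE of the class of all noncausal sequences (Theorem 3). The two real-valued magnitudes in Theorem 2 produce no threshold. On a delay line, most of the current regressor is already in the past, so a one-sample delay of the step-sizes generically buys no more than removing one tap (Theorem 4).

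Our results concern classes of rules. They do not assert that the particular algorithms of [3], [4], or [10] diverge above $\Gamma_c$, only that a proof of their stability there must use more than the clipping levels. We have not found the exact boundary at large step-sizes. The case $\Gamma=\Gamma_c$ is settled here only for independent data.

## APPENDIX

The fixed step-size condition of [2] is a simple function of the eigenvalues of $R$. The following result shows that no efficiently computable formula can replace (3), unless P = NP. The use of maximum cut follows the analysis of interval matrices in [17].

**Proposition 3:** For $g=d$ and rational $R$ and $\Gamma$, it is NP-hard to decide whether $\Gamma>\Gamma_c$.

*Proof:* Let $A$ be the adjacency matrix of a graph with $d\ge3$ vertices, $t$ edges, and maximum cut $c^*$. Put $\varepsilon=1/(2d^3)$ and $R=I+\varepsilon A$. Then $R$ is positive definite with unit diagonal, and

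$$R^{-1}=I-\varepsilon A+\varepsilon^2A^2R^{-1}.$$

For a sign vector $s$, we have $s^TAs=2t-4\,\mathrm{cut}(s)$ and $0\le\varepsilon^2s^TA^2R^{-1}s\le2\varepsilon^2d^3=\varepsilon$. With $M_j=d-2\varepsilon t+4\varepsilon j$, it follows that $M_{c^*}\le M\le M_{c^*}+\varepsilon$.

Thus $M\ge M_j$ if $c^*\ge j$, and $M\le M_j-3\varepsilon$ otherwise. For $0\le j\le t$, the function (2) is decreasing near $M_j$, with slope of magnitude at least an inverse polynomial in $d$. We can therefore compute in polynomial time a rational $\Gamma$ between its values at $M_j-\varepsilon$ and $M_j-2\varepsilon$. Then $\Gamma>\Gamma_c$ if and only if $c^*\ge j$. □
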